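# The Constraint Gap Is Local: A Finite-Size Criterion and a Resistance Law for Networks of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a network in which each agent imposes an arbitrary closed convex constraint on its own variables and those of its neighbours. The best constant in the error bound of such a system, its constraint gap, is defined through the global feasible set. We prove that it can be certified locally. The gap of the whole system is at least the smallest gap among windows padded to radius $\rho$, minus $O(\rho^{-2})$, and this order is sharp. Global feasibility is part of the conclusion. On graphs of subexponential growth, a positive gap also gives error bounds and Lagrange multipliers that are bounded node by node, independently of the network size. We then determine what the gap yields for strongly convex optimization. Up to factors independent of the network size and of $R$, the best accuracy an agent can guarantee after $R$ rounds is the inverse square root of the effective resistance between that agent and the complement of its $R$-ball. The lower bound holds for all algorithms. Optimization over general convex sets is therefore local exactly on the recurrent graphs in this class: it is local on one- and two-dimensional grids, but not in three dimensions.

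**Keywords** Decentralized optimization · Linear regularity · Error bounds · Finite-size criteria · Effective resistance

**Mathematics Subject Classification** 90C25 · 90C31 · 90C35 · 68W15

## 1 Introduction

Let $G=(V,E)$ be a connected graph on $n\ge2$ agents. Agent $v$ owns a block $x_v\in\mathbb R^{d_v}$ of the decision vector and a strongly convex cost $f_v$. It also holds a closed convex set $X_v$ that restricts only its own block and those of its neighbours. The problem is

$$\min_x\ f(x):=\sum_{v\in V}f_v(x_v)\qquad\text{subject to}\qquad x\in X:=\bigcap_{i\in V}X_i. \tag{P}$$

Network flows, constrained optimal control and discretized variational problems have this form. So does the common-variable problem of Jha [11], once each agent keeps a copy of the variable (Example 2.3).

### 1.1 The obstruction

Jha [11] proposes to treat the linear regularity constant of the private sets as a spectral gap, and proves an accelerated linear rate in terms of it. Two difficulties remain.

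First, the rate and the spectral interpretation both require affine sets. For other convex sets there is no operator whose spectrum could be examined.

Second, the algorithm needs a lower bound on the gap. The definition involves $\operatorname{dist}(x,X)$, which no agent can evaluate, and power iteration errs on the unsafe side [11, §6.4]. Even for polyhedra, general methods for computing Hoffman constants can take exponential time [18].

We address both difficulties for problems of the form (P).

### 1.2 The gap of a window

For $S\subseteq V$ put $X_S:=\bigcap_{i\in S}X_i$ and

$$g(S):=\inf_{x\notin X_S}\frac{\sum_{i\in S}\operatorname{dist}^2(x,X_i)}{\operatorname{dist}^2(x,X_S)}, \tag{1.1}$$

with $g(S):=0$ if $X_S=\emptyset$. The averaged gap of [11] for the collection $\{X_i\}$ is $g(V)/n$. The unnormalized quantity is the one that can stay constant as the network grows. When $S$ is a small window, $g(S)$ depends only on the data in that window.

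### 1.3 Contributions

Let $\Delta$ be the maximum degree plus one. All upper bounds below hold for arbitrary closed convex sets.

1. **A finite-size criterion** (Section 4). Suppose every window of a $\rho$-padded partition has gap at least $g_{\rm loc}\ge128\Delta/\rho^2$. Then $X\neq\emptyset$ and
$$g(V)\ \ge\ g_{\rm loc}-24\Delta/\rho^2 .$$
Windows of diameter $O(\rho)$ suffice on grids and planar graphs, and diameter $O(\rho\log n)$ suffices on every graph. Neither the order $\rho^{-2}$ nor the logarithm can be removed.

2. **Pointwise bounds** (Section 5). The square root of the gap changes by at most $\eta\sqrt\Delta$ when the blocks are rescaled by weights whose logarithm is $\eta$-Lipschitz. This turns the gap into maximum-norm bounds on errors and on multipliers.

3. **The complexity of optimization** (Section 6). Let $\mathcal R$ be the effective resistance between agent $o$ and the nodes more than $R$ hops away. On graphs of uniformly subexponential growth, for a fixed gap, the minimax error of agent $o$ after $R$ rounds has order $(1+\mathcal R)^{-1/2}$. Accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ rounds on a long path and $\exp\Theta(\varepsilon^{-2})$ rounds on a large square grid. On the cubic grid, a small constant accuracy already takes a number of rounds proportional to the diameter.

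### 1.4 What is and is not new

Finite-size criteria go back to Knabe [13], who bounded the gap of a sum of orthogonal projectors in a quantum spin system. Inverse-square thresholds in that setting are due to Gosset and Mozgunov [9] and Anshu [1]. Cheng et al. [6] give a distributed stability test for injective linear maps on graphs. These results are linear. Chaudhry et al. [5] bound Hoffman constants of particular structured polyhedra. We know of no earlier finite-size criterion for convex sets.

Locality of optimization has been studied for linear equality constraints by Rebeschini and Tatikonda [19], who relate it to Green's functions, and by Brown et al. [4]. Shin et al. [21] prove exponential decay of sensitivity for smooth programs under uniform linear independence and second-order conditions. Theorem 6.1 shows that the behaviour is different when only an error bound is assumed.

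| | constraints | hypothesis | conclusion |
|---|---|---|---|
| [1, 9, 13] | subspaces, spin systems | local gaps | global gap |
| [11, 22] | affine | known global constants | linear rate |
| [4] | affine | global conditioning | exponential locality |
| [21] | smooth | independence, second-order conditions | exponential locality |
| Theorem 4.3 | closed convex | local gaps | feasibility, global gap |
| Theorem 6.1 | closed convex | gap, volume growth | error $\asymp(1+\mathcal R)^{-1/2}$ |

**Table 1** Comparison with the closest results.

Several ideas are borrowed. Lemma 3.1 rests on the slope characterization of error bounds [2]. Sections 4 and 5 adapt the IMS localization formula [8] and the Combes–Thomas argument [7] from Schrödinger operators. Harmonic cutoffs are familiar from Mermin–Wagner theorems on recurrent graphs [15].

Our results concern local coupling. They do not certify the gap of a dense collection, and they do not settle Open Problem 6.7 of [11].

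### 1.5 Notation

We write $d_G$ for graph distance, $B(v,r)$ for the closed ball, and $N_i:=B(i,1)$, so that $\Delta=\max_i|N_i|$. The space $\mathcal H:=\bigoplus_v\mathbb R^{d_v}$ carries the Euclidean norm. The vector $x_{N_i}$ is $x$ with the blocks outside $N_i$ set to zero. A function $\varphi:V\to\mathbb R$ acts blockwise, by $(\varphi x)_v=\varphi(v)x_v$. Its energy is
$$\mathcal E(\varphi):=\sum_{\{u,v\}\in E}(\varphi(u)-\varphi(v))^2.$$
Finally, $P_C$ and $N_C$ denote the projection onto a convex set $C$ and its normal cone.

## 2 Setting

**Assumption 2.1 (Constraints)** Each $X_i\subseteq\mathcal H$ is nonempty, closed and convex, and whether $x\in X_i$ depends only on $x_{N_i}$.

This assumption is in force throughout. We do not assume $X\ne\emptyset$ unless stated.

**Assumption 2.2 (Objective; Section 6 only)** Each $f_v$ is differentiable and $\mu$-strongly convex.

Put $r_i(x):=x-P_{X_i}x$ and $e(x):=(\sum_i\|r_i(x)\|^2)^{1/2}$. The residual $r_i(x)$, like every normal vector to $X_i$, is supported on $N_i$. Each node lies in at most $\Delta$ neighbourhoods, so

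$$\textstyle\sum_i\|x_{N_i}\|^2\le\Delta\|x\|^2. \tag{2.1}$$

If $z\in X_i$ and $u=x-z$, the projection inequality gives

$$\langle r_i(x),u\rangle\ge\|r_i(x)\|^2,\qquad\text{and hence}\qquad\|u_{N_i}-r_i(x)\|\le\|u_{N_i}\|. \tag{2.2}$$

It also gives $\|r_i(x)\|\le\|u_{N_i}\|$, so $g(S)\le\Delta$. When $X_S=\mathcal H$ we set $g(S):=\Delta$.

**Example 2.3 (The two gaps of [11] as one)** Let $K_i\subseteq\mathbb R^d$ have intersection $K\ne\emptyset$ and averaged gap $\sigma>0$. Let $\gamma=\lambda_2/\lambda_{\max}$ be the gap of the graph Laplacian. Put
$$X_i:=\{x:\ x_v=x_i\in K_i\text{ for all }v\in N_i\}.$$
Then $g(V)\ge\sigma\gamma/4$.

To see this, let $\bar x$ be the mean of the blocks and $D:=\sum_v\|x_v-\bar x\|^2$. The number $\|r_i(x)\|^2$ dominates both $\operatorname{dist}^2(x_i,K_i)$ and $\Delta^{-1}\sum_{v\in N_i}\|x_v-x_i\|^2$. Since $\lambda_{\max}\ge\Delta$, we get $e(x)^2\ge2\gamma D$. Therefore

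$$\operatorname{dist}^2(x,X)=D+n\operatorname{dist}^2(\bar x,K)\le D+\tfrac2\sigma\big(e(x)^2+D\big)\le\tfrac4{\sigma\gamma}e(x)^2 .$$

## 3 The gap as an eigenvalue

For subspaces, $g(V)$ is an eigenvalue of the linear map $\sum_ir_i$. The eigenvalue equation survives for convex sets in a limiting form.

**Lemma 3.1 (Limiting eigenvector)** *Let $X\neq\mathcal H$ and $g:=g(V)>0$. There are points $x^m\notin X$ such that, with $u^m:=x^m-P_Xx^m$ and $t_m:=\|u^m\|$, the limits $\hat u:=\lim u^m/t_m$ and $\hat r_i:=\lim r_i(x^m)/t_m$ exist and satisfy*

$$\|\hat u\|=1,\qquad\sum_i\hat r_i=g\,\hat u,\qquad\langle\hat r_i,\hat u\rangle=\|\hat r_i\|^2\ \ \text{for all }i,\qquad\sum_i\|\hat r_i\|^2=g. \tag{3.1}$$

*Proof* The function $e$ is convex. Outside $X$ it is differentiable, with gradient $\sum_ir_i/e$.

Fix $s>\sqrt g$ and choose $x^\circ$ with $e(x^\circ)<s\operatorname{dist}(x^\circ,X)$. Let $x$ minimize the coercive function $e+s\|\cdot-x^\circ\|$. On $X$ this function exceeds its value at $x^\circ$, so $x\notin X$. Optimality gives $\|\sum_ir_i(x)\|\le s\,e(x)$.

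Put $t:=\operatorname{dist}(x,X)$, $u:=(x-P_Xx)/t$, $r_i:=r_i(x)/t$ and $\bar e:=e(x)/t$. Then $\bar e\ge\sqrt g$, and by (2.2)

$$\bar e^2=\sum_i\|r_i\|^2\le\sum_i\langle r_i,u\rangle\le\Big\|\sum_ir_i\Big\|\le s\,\bar e .$$

In particular $\bar e\le s$. Let $s\downarrow\sqrt g$ along a sequence for which the bounded vectors $u$ and $r_i$ converge. Every inequality in the display becomes an equality. The first holds term by term and the second is Cauchy–Schwarz, so (3.1) follows. □

We also need the standard dual form of an error bound; compare [3].

**Lemma 3.2** *Let $g(V)>0$, $z\in X$ and $\xi\in N_X(z)$. Then $\xi=\sum_iy_i$ for some $y_i\in N_{X_i}(z)$ with $\sum_i\|y_i\|^2\le\|\xi\|^2/g(V)$.*

*Proof* Put $c:=\|\xi\|/\sqrt{g(V)}$. For all $x$,
$$\langle\xi,x-z\rangle\le\|\xi\|\operatorname{dist}(x,X)\le c\,e(x),$$
so $\xi\in c\,\partial e(z)$. Now $e(x)$ is the distance from $(x,\dots,x)$ to $\prod_iX_i$. By the chain rule, $\partial e(z)$ consists of the sums $\sum_iy_i$ with $y_i\in N_{X_i}(z)$ and $\sum_i\|y_i\|^2\le1$. □

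## 4 The finite-size criterion

### 4.1 A partition lemma

**Definition 4.1** A random partition of $V$ is *$\rho$-padded* if, for every $v$, the ball $B(v,\rho)$ lies in a single cell with probability at least $\frac12$. Its *windows* are the cells that occur with positive probability.

Randomly shifted boxes are an example on a grid. Say that $G$ has *padding constant* $\beta$ if, for every $\ell>0$, it has an $(\ell/\beta)$-padded partition whose windows have $d_G$-diameter at most $\ell$. It is known that $\beta=O(1)$ for graphs excluding a fixed minor [12] and for graphs of bounded doubling dimension [10]. Every graph has $\beta=O(\log n)$ [23].

Fix a $\rho$-padded partition. Let $k$ index the pairs consisting of a partition in its support and a cell $C_k$ of that partition. Let $p_k$ be the probability of the partition. Thus $\sum_{k:\,v\in C_k}p_k=1$ for every $v$.

**Lemma 4.2** *There are functions $\varphi_k:V\to[0,1]$, vanishing outside $C_k$, such that $\sum_k\varphi_k^2\equiv1$, $\varphi_k^2\le2p_k$, and*

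$$\eta_{uv}^2:=\sum_k(\varphi_k(u)-\varphi_k(v))^2\le\eta^2:=4/\rho^2\qquad\text{for }\{u,v\}\in E .$$

*Proof* Let $F_k(v):=\sqrt{p_k}\min\{1,d_G(v,V\setminus C_k)/\rho\}$ and $F(v):=(F_k(v))_k$. Padding gives $\frac12\le\|F(v)\|^2\le1$.

For adjacent $u,v$, at most two cells of each partition contribute to $F(u)-F(v)$. Hence $\|F(u)-F(v)\|^2\le2/\rho^2$. Put $\varphi_k(v):=F_k(v)/\|F(v)\|$ and use the inequality
$$\big\|a/\|a\|-b/\|b\|\big\|^2\le\frac{\|a-b\|^2}{\|a\|\|b\|}.\qquad\square$$

For any two nodes, adjacent or not, the same definition of $\eta_{uv}$ gives

$$\textstyle\sum_k\varphi_k(u)\varphi_k(v)=1-\frac12\eta_{uv}^2. \tag{4.1}$$

### 4.2 The main estimate

**Theorem 4.3 (Finite-size criterion)** *Suppose every window $C$ of a $\rho$-padded partition satisfies $g(C)\ge g_{\rm loc}$, where $g_{\rm loc}\ge128\Delta/\rho^2$. Then $X\neq\emptyset$ and*

$$g(V)\ \ge\ g_{\rm loc}-\frac{24\,\Delta}{\rho^2}.$$

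*Proof* Put $a:=\Delta\eta^2=4\Delta/\rho^2$, so that $g_{\rm loc}\ge32a$. Write $g:=g(V)$. We first obtain a crude bound by gluing local repairs. We then sharpen it by localizing the eigenvector.

*Step 1: gluing.* Fix $x$ and let $h^k:=P_{X_{C_k}}x-x$. The window gaps give

$$\sum_kp_k\|h^k\|^2\le\frac1{g_{\rm loc}}\sum_kp_k\sum_{i\in C_k}\|r_i(x)\|^2=\frac{e(x)^2}{g_{\rm loc}}.$$

Define $x':=x+\sum_k\varphi_k^2h^k$. Jensen's inequality in each block and $\varphi_k^2\le2p_k$ yield
$$\|x'-x\|^2\le2e(x)^2/g_{\rm loc}.$$

If $\varphi_k(i)>0$, then $i\in C_k$ and so $x+h^k\in X_i$. By convexity, $x+\sum_k\varphi_k(i)^2h^k\in X_i$. Comparing $x'$ with this point on $N_i$ gives

$$\operatorname{dist}^2(x',X_i)\le\sum_{v\in N_i}\Big\|\sum_k\big(\varphi_k(v)^2-\varphi_k(i)^2\big)h^k_v\Big\|^2\le\eta^2\sum_{v\in N_i}\sum_k8p_k\|h_v^k\|^2 .$$

The last step uses Cauchy–Schwarz and $(\varphi_k(v)+\varphi_k(i))^2\le8p_k$. Summing over $i$,
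$$e(x')^2\le\frac{8a}{g_{\rm loc}}\,e(x)^2\le\tfrac14e(x)^2.$$

Iterating $x\mapsto x'$ therefore produces a Cauchy sequence. Its limit lies in $X$, within distance $2\sqrt{2/g_{\rm loc}}\,e(x)$ of $x$. Hence $X\ne\emptyset$ and

$$g\ge g_{\rm loc}/8\ge4a. \tag{4.2}$$

*Step 2: localized test points.* If $X=\mathcal H$ there is nothing left to prove. Otherwise take $x=x^m$ from Lemma 3.1. Abbreviate $z:=P_Xx$, $u:=x-z$, $t:=\|u\|$ and $r_i:=r_i(x)$. Put
$$\delta_k:=\operatorname{dist}(z+\varphi_ku,\ X_{C_k}).$$

The point $z+\varphi_k(i)(u-r_i)$ is a convex combination of $z$ and $P_{X_i}x$, so it lies in $X_i$. Thus

$$\operatorname{dist}(z+\varphi_ku,X_i)\le\big\|\varphi_k(i)r_i+(\varphi_k-\varphi_k(i))u_{N_i}\big\| .$$

By (4.1) and (2.2), the squares of the right-hand sides sum over $k$ to

$$\|r_i\|^2+\sum_{v\in N_i}\eta_{iv}^2\langle u_v-r_{i,v},u_v\rangle\ \le\ \|r_i\|^2+\eta^2\|u_{N_i}\|^2 .$$

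Summing over $i$ and using the window gaps,

$$\sum_k\delta_k^2\le\frac{e(x)^2+at^2}{g_{\rm loc}}=\frac{g+a+o(1)}{g_{\rm loc}}\,t^2\qquad(m\to\infty). \tag{4.3}$$

*Step 3: separating half-spaces.* Let $b^k:=\sum_i\varphi_k(i)r_i$. For $q\in X_{C_k}$ and $i\in C_k$, the projection inequality and (3.1) give

$$\langle r_i,q-z\rangle\le\langle r_i,u\rangle-\|r_i\|^2=o(t^2).$$

Taking $q$ nearest to $z+\varphi_ku$ shows that

$$\|b^k\|\,\delta_k\ge\langle b^k,\varphi_ku\rangle-o(t^2). \tag{4.4}$$

Let $\hat b^k:=\lim b^k/t=\sum_i\varphi_k(i)\hat r_i$. By (4.1), (3.1) and (2.1),

$$\sum_k\langle\hat b^k,\varphi_k\hat u\rangle=\sum_i\sum_{v\in N_i}\big(1-\tfrac12\eta_{iv}^2\big)\langle\hat r_{i,v},\hat u_v\rangle\ge g-\tfrac12\eta^2\sqrt{g\Delta}\ge g-\tfrac a2 .$$

Here we used $g\le\Delta$. Moreover $\eta_{ij}\le2\eta$ whenever $i,j\in N_v$, so

$$\sum_k\|\hat b^k\|^2=\Big\|\sum_i\hat r_i\Big\|^2-\frac12\sum_v\sum_{i,j\in N_v}\eta_{ij}^2\langle\hat r_{i,v},\hat r_{j,v}\rangle\le g^2+2ag .$$

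*Step 4: conclusion.* Sum (4.4) over the finitely many $k$. Apply Cauchy–Schwarz and (4.3), and let $m\to\infty$. The result is

$$\frac{(g^2+2ag)(g+a)}{g_{\rm loc}}\ge\Big(g-\frac a2\Big)^2\ge g(g-a).$$

Finally, (4.2) gives $g-a\ge3a$, so

$$g_{\rm loc}\le\frac{(g+2a)(g+a)}{g-a}=g+4a+\frac{6a^2}{g-a}\le g+6a .\qquad\square$$

A subcollection can be worse conditioned than the whole collection, so Theorem 4.3 is one-sided. It becomes two-sided for the gap that persists when agents drop out. Define
$$g^\flat:=\min_{S\subseteq V}g(S),\qquad g^\flat_\ell:=\min_{\operatorname{diam}S\le\ell}g(S).$$

**Corollary 4.4 (The hereditary gap is local)** *If $G$ has padding constant $\beta$, then for every $\ell>0$*

$$g^\flat_\ell-\frac{128\,\Delta\beta^2}{\ell^2}\ \le\ g^\flat\ \le\ g^\flat_\ell .$$

*Proof* The upper bound is immediate, as is the lower bound when its left side is negative. Otherwise fix $S$ and replace $X_i$ by $\mathcal H$ for $i\notin S$. Then apply Theorem 4.3 with $\rho=\ell/\beta$. □

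Consider a family of systems with bounded $\Delta$ and $\beta$, and its worst error-bound constant $g(S)^{-1/2}$ over subcollections of diameter at most $\ell$. By Corollary 4.4, this constant is either bounded or $\Omega(\ell)$. Intermediate growth, such as $\log\ell$ or $\sqrt\ell$, cannot occur.

### 4.3 The hypotheses are sharp

**Example 4.5 (The threshold)** On a long cycle with scalar blocks, let $X_i:=\{x_{i+1}-x_i=1\}$. Then $X=\emptyset$. Take an integer $\rho\ge1$ such that $4\rho$ properly divides $n$. A randomly rotated partition into arcs of $4\rho$ nodes is $\rho$-padded. The gap of each arc is half the smallest positive eigenvalue of a path Laplacian, namely
$$1-\cos\frac{\pi}{4\rho+1}\ge\frac{2}{25\rho^2}.$$
Only the numerical constant in the threshold can therefore be improved.

**Example 4.6 (The geometry)** Let $G$ be $3$-regular with girth $\Omega(\log n)$. Orient the edges and give each one a flow variable, owned by its tail. Let $X_i$ require net inflow $1$ at node $i$. The inflows sum to zero, so $X=\emptyset$.

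For a small constant $c>0$, every set $S$ of diameter at most $c\log n$ induces a forest. Its adjacency matrix $A_S$ has norm at most $2\sqrt2$. Hence $g(S)=\frac13\lambda_{\min}(3I-A_S)>\frac1{20}$. On general graphs, windows of logarithmic diameter are thus necessary.

### 4.4 Obtaining the gap

To certify $g(V)\ge\hat g$, choose $\rho^2\ge64\Delta/\hat g$ and let each window check that $g(C)\ge2\hat g$. If every window passes, then $X\ne\emptyset$ and $g(V)\ge\hat g$. Conversely, every window passes whenever $g^\flat\ge2\hat g$.

Each check uses data within $O(\beta\sqrt{\Delta/\hat g})$ hops. It requires pooling the sets of a window and may be computationally hard. For bounded $\beta$, however, the size of a window does not grow with $n$.

The certified value supplies the stopping rule $\operatorname{dist}(x,X)\le e(x)/\sqrt{\hat g}$. It is also the parameter that accelerated methods need:

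- Restarted acceleration on $\frac12e^2$ reduces the distance to $X$ by a factor $\varepsilon$ in $O(\sqrt{\Delta/\hat g}\log\frac1\varepsilon)$ rounds [16].
- For affine sets and smooth objectives of condition number $\kappa$, the method of [20] solves (P) in $O(\sqrt{\kappa\Delta/\hat g}\log\frac1\varepsilon)$ rounds.

## 5 Pointwise error bounds and multipliers

**Theorem 5.1 (Rescaling)** *Let $w:V\to\mathbb R$ satisfy $|w(u)-w(v)|\le\eta$ on every edge. Let $g_w$ be the gap of the sets $\mathrm e^{w}X_i$, $i\in V$. Then*

$$\big|\sqrt{g_w}-\sqrt{g(V)}\big|\le\eta\sqrt\Delta .$$

*Proof* We may assume $\emptyset\ne X\neq\mathcal H$. Let $s(\tau):=\sqrt{g_{\tau w}}$. Comparing norms gives
$$s(\tau+h)\le\mathrm e^{|h|(\max w-\min w)}s(\tau).$$
So $s$ either vanishes identically or is positive and locally Lipschitz. It suffices to show $|s'|\le\eta\sqrt\Delta$ at points of differentiability in the second case. The rescaled sets satisfy Assumption 2.1, so we may take the point to be $\tau=0$.

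Take $x^m$ and $u^m$ from Lemma 3.1. Every $z\in X$ satisfies $\langle u^m,x^m-z\rangle\ge\|u^m\|^2$. Hence

$$\operatorname{dist}(\mathrm e^{hw}x^m,\mathrm e^{hw}X)\ge\frac{\|u^m\|^2}{\|\mathrm e^{-hw}u^m\|}.$$

Also $\operatorname{dist}(\mathrm e^{hw}x^m,\mathrm e^{hw}X_i)\le\|\mathrm e^{hw}r_i(x^m)\|$. Letting $m\to\infty$ gives

$$s(h)\le\Big(\sum_i\|\mathrm e^{hw}\hat r_i\|^2\Big)^{1/2}\|\mathrm e^{-hw}\hat u\|$$

for all real $h$, with equality at $h=0$. The two sides therefore have the same derivative at $0$. With $g=g(V)$, identities (3.1) give

$$\sqrt g\,s'(0)=\sum_i\langle\hat r_i,w\hat r_i\rangle-g\langle\hat u,w\hat u\rangle=\sum_i\langle\hat r_i,w(\hat r_i-\hat u)\rangle .$$

Since $\langle\hat r_i,\hat r_i-\hat u\rangle=0$, we may replace $w$ by $w-w(i)$ in the $i$th term. This function has absolute value at most $\eta$ on $N_i$. By (2.2) and (2.1),
$$\sqrt g\,|s'(0)|\le\eta\sum_i\|\hat r_i\|\|\hat u_{N_i}\|\le\eta\sqrt{g\Delta}.\qquad\square$$

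From now on, $g\in(0,\Delta]$ denotes a lower bound on $g(V)$. Define

$$Z:=\max_{u\in V}\sum_{v\in V}\exp\!\big(-\sqrt{g/\Delta}\;d_G(u,v)\big). \tag{5.1}$$

If balls grow subexponentially, uniformly in their centre, then $Z$ is bounded independently of $n$. On a grid of fixed dimension $\nu$, $Z=O(g^{-\nu/2})$.

**Corollary 5.2 (Pointwise bounds)** *Let $g(V)\ge g>0$.*

(a) *For every $x$ there is $z\in X$ with*
$$\max_v\|x_v-z_v\|\le4\sqrt{Z/g}\,\max_i\operatorname{dist}(x,X_i).$$

(b) *Let $z\in X$ and $\xi\in N_X(z)$. Then $\xi=\sum_iy_i$ for some $y_i\in N_{X_i}(z)$ with*
$$\max_i\|y_i\|\le4\sqrt{Z/g}\,\max_v\|\xi_v\|.$$

*Proof* Let $\eta:=\frac12\sqrt{g/\Delta}\le\frac12$. For a probability vector $\pi$ on $V$, put
$$\omega(v)^2:=\sum_u\pi_u\mathrm e^{-2\eta d_G(u,v)}.$$
Then $\log\omega$ is $\eta$-Lipschitz, $\omega(v)^2\ge\pi_v$, and $\sum_v\omega(v)^2\le Z$. By Theorem 5.1, both $\{\omega X_i\}$ and $\{\omega^{-1}X_i\}$ have gap at least $g/4$.

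(a) The error bound for $\{\omega X_i\}$ gives

$$\inf_{z\in X}\sum_v\pi_v\|x_v-z_v\|^2\le\frac4g\sum_i\|\omega r_i(x)\|^2\le\frac{4\mathrm e^{2\eta}Z}g\max_i\|r_i(x)\|^2 .$$

The sum on the left is convex in $z$ and linear in $\pi$, and $\pi$ ranges over a compact simplex. By the minimax theorem, the same bound holds for $\inf_z\max_v\|x_v-z_v\|^2$. This infimum is attained, and $4\mathrm e^{2\eta}\le16$.

(b) Apply Lemma 3.2 to $\{\omega^{-1}X_i\}$ at the point $\omega^{-1}z$, with normal vector $\omega\xi$. It gives a decomposition $\xi=\sum_iy_i$ with $y_i\in N_{X_i}(z)$ and

$$\sum_i\pi_i\|y_i\|^2\le\mathrm e^{2\eta}\sum_i\|\omega y_i\|^2\le\frac{4\mathrm e^{2\eta}}g\|\omega\xi\|^2\le\frac{16Z}g\max_v\|\xi_v\|^2 .$$

The admissible decompositions form a closed convex set that does not depend on $\pi$. The minimax theorem again finishes the proof. □

## 6 The algorithms and their complexity

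### 6.1 Local algorithms

Let $\mathcal P(g,\mu,\Gamma)$ be the class of instances on $G$ that satisfy Assumptions 2.1 and 2.2, have $g(V)\ge g$, and whose solution $x^\star$ obeys
$$\max_v\|\nabla f_v(x_v^\star)\|\le\Gamma.$$
By Corollary 5.2(b), each such instance has multipliers $y_i\in N_{X_i}(x^\star)$ with

$$\nabla f(x^\star)+\sum_iy_i=0,\qquad\|y_i\|\le Y:=4\Gamma\sqrt{Z/g}. \tag{6.1}$$

In an *$R$-round algorithm*, the output $\hat x_o$ of agent $o$ is any function, possibly random, of the graph, the class parameters and the data $(f_v,X_v)$ for $v\in B(o,R)$. Message sizes and local computation are unrestricted. Define

$$\operatorname{err}(o,R):=\inf_{\text{algorithms}}\ \sup_{\mathcal P(g,\mu,\Gamma)}\mathbb E\|\hat x_o-x_o^\star\| .$$

Assume $B(o,R)\ne V$. Let $\mathcal R(o,R)$ be the effective resistance between $o$ and $V\setminus B(o,R)$ when every edge has unit resistance. By Dirichlet's principle [14],

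$$\mathcal R(o,R)^{-1}=\min\{\mathcal E(\varphi):\ \varphi(o)=1,\ \varphi=0\text{ outside }B(o,R)\}. \tag{6.2}$$

The minimizer takes values in $[0,1]$.

**Theorem 6.1 (Resistance law)** *Let $0<g\le\frac12$. On every graph, with $\mathcal R=\mathcal R(o,R)$,*

$$\frac{\Gamma}{4\mu\sqrt{1+4\Delta g\mathcal R}}\ \le\ \operatorname{err}(o,R)\ \le\ \frac\Gamma\mu\min\Big\{1,\ 16\sqrt{\frac{\Delta Z}{g\mathcal R}}\Big\}.$$

*The lower bound holds already for quadratic objectives of condition number one and polyhedral cones with $g^\flat\ge g$.*

### 6.2 The upper bound

**Lemma 6.2 (Cutoff)** *Let $\varphi\ge0$ and $m_i:=\min_{v\in N_i}\varphi(v)$. Suppose each $\zeta_i$ is supported on $N_i$ and $\|\zeta_i\|\le M$. Then for every $\delta\in\mathcal H$,*

$$\sum_i\langle\zeta_i,(\varphi^2-m_i^2)\delta\rangle\le4M\sqrt{\Delta\,\mathcal E(\varphi)}\ \|\varphi\delta\| .$$

*Proof* Let $c_i:=\max_{N_i}\varphi-m_i$. On $N_i$ we have $0\le\varphi^2-m_i^2\le2c_i\varphi$. So the sum is at most $2M\sum_ic_i\|(\varphi\delta)_{N_i}\|$.

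Also $c_i^2\le2\sum_{v\in N_i}(\varphi(v)-\varphi(i))^2$, which gives $\sum_ic_i^2\le4\mathcal E(\varphi)$. Apply Cauchy–Schwarz and (2.1). □

*Proof of the upper bound in Theorem 6.1* Returning the unconstrained minimizer of $f_o$ has error at most $\Gamma/\mu$.

For the second bound, let $\varphi$ be the minimizer in (6.2). Agent $o$ solves the tapered problem

$$\min\ \sum_{v:\,\varphi(v)>0}\varphi(v)^2f_v(x_v)\qquad\text{subject to}\qquad x\in X_i\ \text{ whenever }m_i>0 .$$

This uses only data in $B(o,R)$. Every block that appears has positive weight, so there is a unique minimizer $\hat x$. Extend it by $x^\star$ on the remaining blocks, and put $\delta:=\hat x-x^\star$.

The point $x^\star$ is feasible for the tapered problem, so $\langle\varphi^2\nabla f(\hat x),\delta\rangle\le0$. Blockwise strong convexity and (6.1) give

$$\mu\|\varphi\delta\|^2\le\big\langle\varphi^2(\nabla f(\hat x)-\nabla f(x^\star)),\delta\big\rangle\le\sum_i\langle y_i,\varphi^2\delta\rangle .$$

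If $m_i>0$, then $\hat x\in X_i$ and so $\langle y_i,\delta\rangle\le0$. The right-hand side is therefore at most $\sum_i\langle y_i,(\varphi^2-m_i^2)\delta\rangle$. Lemma 6.2 now yields

$$\|\delta_o\|\le\|\varphi\delta\|\le\frac{4Y}{\mu}\sqrt{\frac\Delta{\mathcal R}}=\frac{16\Gamma}\mu\sqrt{\frac{\Delta Z}{g\mathcal R}}.\qquad\square$$

### 6.3 The bound is attained

The hard instance is an electrical network whose conservation laws are relaxed by private slack variables. The slacks give the system a large gap. The objective then holds them at zero, so a distant voltage still drives a current through $o$.

*Proof of the lower bound in Theorem 6.1* By scaling, take $\mu=\Gamma=1$. Put $B:=B(o,R)$, $U:=V\setminus B$ and $\theta^2:=1/(4\Delta g)$.

*Parameters.* Join each node of $U$ to a ground node by a resistor of resistance $\theta^2$. Let $\mathcal R'$ be the effective resistance between $o$ and the ground. Then

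$$1/\Delta\le\mathcal R'\le\mathcal R+\theta^2 .$$

The first inequality holds because all current passes through the edges at $o$. For the second, the unit current from $o$ to $U$ delivers amounts $q_v\ge0$ with $\sum_Uq_v=1$. Continuing it to the ground adds energy $\theta^2\sum_Uq_v^2\le\theta^2$, and Thomson's principle [14] applies. Set
$$c:=(\mathcal R')^{-1/2},\qquad b:=\tfrac12\min\{1,1/(\theta c)\}.$$

*The instances.* Orient the edges of $G$. Agent $v$ owns a scalar $z_v$ and the flows $J_e$ on its outgoing edges. Agent $o$ also owns a scalar $p$.

Let $a_v$ be the net inflow of $J$ at $v$, with $cp$ added when $v=o$. Thus $\sum_va_v=cp$. Define

$$X_v:=\{z_v\ge\theta|a_v|\}\quad(v\in B),\qquad X_v:=\{z_v=\theta a_v\}\quad(v\in U),$$

$$f^\pm(x):=\tfrac12\|x\|^2+\tfrac12\sum_{v\in B}z_v\mp b\sum_{v\in U}z_v .$$

The two instances differ only in the objectives of agents in $U$.

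*The gap.* The violation of constraint $v$ is $(\theta|a_v|-z_v)_+$ or $|\theta a_v-z_v|$. Since $c^2\le\Delta$, its squared Lipschitz constant is at most $1+2\Delta\theta^2\le1/g$. So the violation is at most $\operatorname{dist}(x,X_v)/\sqrt g$.

It is removed by changing $z_v$ by the same amount, and this affects no other constraint. Hence $g(S)\ge g$ for every $S$.

*The solution.* Let $\psi$ be the voltage with $\psi_o=b\theta/2$ and value zero at the ground. Then $0\le\psi\le\psi_o$. Define $x^+$ by

$$p^+:=c\psi_o,\qquad J^+_e:=\psi_{\text{tail}(e)}-\psi_{\text{head}(e)},\qquad z^+_v:=\begin{cases}0,&v\in B,\\ \psi_v/\theta,&v\in U.\end{cases}$$

The total current is $\psi_o/\mathcal R'=cp^+$. Therefore $a_v=0$ on $B$ and $a_v=\psi_v/\theta^2$ on $U$, so $x^+$ is feasible.

For any feasible $x$, summation by parts gives
$$\sum_eJ_e^+J_e=\psi_ocp-\sum_v\psi_va_v.$$
Also $p^+p+\psi_ocp=b\theta\sum_va_v$. In the inner product with the gradient, the terms indexed by $U$ then cancel:

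$$\langle\nabla f^+(x^+),x\rangle=\sum_{v\in B}\Big[(b\theta-\psi_v)a_v+\tfrac12z_v\Big].$$

This is nonnegative because $|b\theta-\psi_v|\le\theta/2$ and $z_v\ge\theta|a_v|$. It vanishes at $x=x^+$. Hence $x^+$ minimizes $f^+$ over $X$. Negating $p$, $J$ and $(z_v)_{v\in U}$ gives the minimizer of $f^-$.

*Conclusion.* We have $p^+=\frac14\min\{\theta c,1\}$ and
$$\|x^+\|^2=(p^+)^2+\psi_o^2/\mathcal R'=2(p^+)^2\le\tfrac18.$$
Each block of the linear term of $f^\pm$ has norm at most $\frac12$. So both instances belong to $\mathcal P(g,1,1)$.

Agent $o$ sees the same data in both, while the correct values of $p$ are $\pm p^+$. On one of them its expected error is at least

$$p^+\ge\frac{\theta}{4\sqrt{\mathcal R+\theta^2}}=\frac1{4\sqrt{1+4\Delta g\mathcal R}}.\qquad\square$$

**Corollary 6.3 (Locality is recurrence)** *Let $G_\infty$ be an infinite connected graph of bounded degree with $\sup_v|B(v,r)|=\mathrm e^{o(r)}$. Fix a node $o$ and parameters $g\in(0,\frac12]$ and $\mu,\Gamma>0$. Consider the finite networks induced by the balls around $o$. Then $\operatorname{err}(o,R)\to0$ as $R\to\infty$, uniformly over these networks, if and only if simple random walk on $G_\infty$ is recurrent.*

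*Proof* The growth assumption bounds $Z$ uniformly. On a network of radius at most $R$ the error is zero. On a larger network, $\mathcal R(o,R)$ equals its value in $G_\infty$. That value tends to infinity exactly when $G_\infty$ is recurrent [14]. Apply Theorem 6.1. □

On $\mathbb Z$, $\mathbb Z^2$ and $\mathbb Z^3$ the resistance has order $R$, $\log R$ and $1$ respectively. This gives the round counts stated in Section 1.3.

On a cubic grid with a constant gap, well-conditioned affine problems need only $O(\log(n/\varepsilon))$ rounds for accuracy $\varepsilon$ at every node (Section 4.4). Polyhedral cones with the same gap can require $\Omega(n^{1/3})$ rounds for a fixed accuracy.

### 6.4 A method using only gradients and projections

The tapered problem of Section 6.2 requires agent $o$ to collect the sets of other agents. The following method does not, and it serves all agents at once.

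Assume that each $f_v$ is also $L$-smooth, and put $\kappa:=L/\mu$. For $T\ge1$ let $\lambda:=\mu T^2$ and
$$h_i(x):=\min_{q}\Big\{Y\operatorname{dist}(q,X_i)+\frac\lambda2\|x-q\|^2\Big\}.$$
This Moreau envelope is convex and $\lambda$-smooth, and it depends only on $x_{N_i}$. Its gradient is $\lambda r_i(x)$, shortened if necessary to length $Y$.

**Algorithm 1** Each agent starts at the minimizer of its own $f_v$. The agents run Nesterov's constant-step method on $f+\sum_ih_i$, with strong convexity parameter $\mu$ and smoothness parameter $L+\Delta\lambda$.

One iteration uses one gradient, one projection and two exchanges with neighbours per agent. Let $\mathcal L$ be the graph Laplacian, and put
$$\mathcal G_T(v):=\big((\mathcal L+T^{-2}I)^{-1}\big)_{vv}.$$

**Theorem 6.4** *Let $Q:=\kappa+\Delta T^2$. On an instance of $\mathcal P(g,\mu,\Gamma)$ with $L$-smooth costs, after $O(\sqrt Q\log(nQ))$ rounds Algorithm 1 satisfies*

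$$\|x_v-x_v^\star\|\le\frac{40\,\Gamma}\mu\sqrt{\frac{\Delta Z}{g\,\mathcal G_T(v)}}\qquad\text{for every }v\in V .$$

*Proof* Let $x^\lambda$ minimize $f+\sum_ih_i$. Put $\delta:=x^\lambda-x^\star$ and $\zeta_i:=y_i-\nabla h_i(x^\lambda)$, with $y_i$ from (6.1). Then $\|\zeta_i\|\le2Y$ and
$$\nabla f(x^\lambda)-\nabla f(x^\star)=\sum_i\zeta_i.$$

Since $y_i\in N_{X_i}(x^\star)$ and $\|y_i\|\le Y$, we have $y_i=\nabla h_i(x^\star+y_i/\lambda)$. Cocoercivity gives $\langle\zeta_i,y_i/\lambda-\delta\rangle\ge\|\zeta_i\|^2/\lambda$. Hence $\langle\zeta_i,\delta\rangle\le Y^2/(4\lambda)$.

For any $\varphi\ge0$, strong convexity and Lemma 6.2 now give

$$\mu\|\varphi\delta\|^2\le\sum_i\langle\zeta_i,\varphi^2\delta\rangle\le\frac{Y^2\|\varphi\|_2^2}{4\lambda}+8Y\sqrt{\Delta\mathcal E(\varphi)}\,\|\varphi\delta\| .$$

Solving this quadratic inequality,

$$\|\varphi\delta\|\le\frac{9Y\sqrt\Delta}\mu\big(\mathcal E(\varphi)+T^{-2}\|\varphi\|_2^2\big)^{1/2}.$$

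Subject to $\varphi(v)=1$, the expression in parentheses has minimum $1/\mathcal G_T(v)$. The minimizer is nonnegative, since taking absolute values does not increase the expression. Therefore
$$\|\delta_v\|\le\frac{9Y}{\mu}\sqrt{\frac{\Delta}{\mathcal G_T(v)}}.$$

At the starting point, the gradient of the penalized function has norm at most $Y\sqrt{n\Delta}$. The initial distance to $x^\lambda$ is thus at most $Y\sqrt{n\Delta}/\mu$. After $k$ steps, Nesterov's method has multiplied the squared distance by at most $(1+Q)(1-Q^{-1/2})^k$ [17, Thm. 2.2.3].

So $O(\sqrt Q\log(nQ))$ steps bring the distance below $Y\sqrt\Delta/(\mu T)$. Since $\mathcal G_T(v)\le T^2$, adding the two errors proves the claim. □

On cycles $\mathcal G_T(v)=\Omega(T)$, and on two-dimensional tori $\mathcal G_T(v)=\Omega(\log T)$. On these graphs, for fixed $g$ and $\kappa$, Algorithm 1 attains the error of Theorem 6.1 with only a logarithmic factor more rounds.

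## 7 Concluding remarks

The spectral reading of linear regularity proposed in [11] extends beyond affine sets. For arbitrary convex sets the gap has a limiting eigenvector. Through it, the gap obeys a sharp finite-size criterion and is stable under exponential weights.

For optimization, the same gap bounds the multipliers but does not make influence decay exponentially. The decay is set by effective resistance, and on a transient graph there may be none.

Three questions remain. The first is to characterize the graph families on which Theorem 4.3 holds with windows of bounded diameter. The second is to find the exact dependence of Theorem 6.1 on volume growth, which enters the upper bound through $Z$. The third is whether the window tests of Section 4.4 can be performed for useful classes of sets without pooling them.
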